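\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\begin{center}
{\Large\bf A short consistency proof for the kernel classification\\[1mm] of partially observed curves}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
This note concerns the consistency theorem of Mojirsheibani, Nguyen and Shaw (2018) for a kernel classifier of curves with missing fragments, tuned by data splitting. We give a short, self-contained proof for all distributions and all regular kernels. No regression function is estimated: the proof applies Hoeffding's inequality and a union bound once to each part of the sample. The printed theorem needs two corrections. The kernel sums must not be recomputed on the full sample after tuning, and almost sure convergence requires that neither part of the sample grow too slowly. We show by counterexamples that both corrections are needed, and we obtain almost sure convergence for exactly those sample sizes for which it can be guaranteed.
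\end{abstract}

\section{Introduction}

In functional classification one predicts a label $Y\in\{0,1\}$ from a random curve $\boldsymbol\chi$, using $n$ independent labeled curves. A rule is strongly consistent if its misclassification error converges almost surely to the smallest possible error. A common way to build such a rule is to filter each curve, keeping its first $d$ coefficients in a basis, and to choose $d$ on held-out data. Results of this type include those of Biau et al.\ (2005) for nearest neighbors and of Rossi and Villa (2006) for support vector machines. Mojirsheibani, Nguyen and Shaw (2018), abbreviated MNS below, treat kernel rules when parts of the curves are missing by an arbitrary mechanism. Their Theorem 4 is the subject of this note.

The existing proof has two layers. (a) MNS reduce the problem to regression in a fixed dimension, using optimality and plug-in results in finite and infinite dimensions, martingale convergence, and a uniform bound on the held-out errors. (b) They then quote, as their Lemma 4, an exponential bound for the $L^1$ error of kernel regression. This bound carries the main difficulty. It goes back to Devroye and Krzy\.zak (1989); see also Devroye et al.\ (1996; Ch.~10) and Gy\"orfi et al.\ (2002; Ch.~23). Its proof divides the kernel by its local mean, controls the ratio by a covering lemma, approximates the regression function by continuous functions, bounds a variance term, and ends with a martingale concentration inequality.

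Here layer (a) is reduced to a few lines and layer (b) is replaced by a counting argument. We cut the region where the correct prediction is 1 into $N$ small cubes and mark one point in each. If the kernel vote is wrong at a set of marked points, then the sum of these votes is nonpositive. But this is a sum of bounded independent variables, with a positive mean unless the cubes involved have little mass. There are only $2^N$ sets to consider, and averaging over the marked points finishes the argument.

Several ingredients are borrowed. The comparison with a single candidate of fixed dimension follows Biau et al.\ (2005) and MNS. The union bound over sets of cells is classical for histograms; see, for example, Lugosi and Nobel (1996). Summing a regular kernel over a grid also underlies the covering lemma of Devroye and Krzy\.zak (1989), and the conclusion of our Lemma \ref{lem} follows from their work. What we have not seen elsewhere is the use of randomly marked points to apply the histogram argument directly to the sign of a kernel sum.

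Sections \ref{back} and \ref{main} give the setting and the theorem, and explain the two corrections to the statement of MNS. Section \ref{ex} shows that they are needed. All proofs are in Section \ref{proofs}.

\section{Incomplete curves and the main result}

\subsection{Background}\label{back}

Let $\boldsymbol\chi$ be a random element of $L^2(\mathcal I)$, where $\mathcal I$ is an interval, and let $s_1,\dots,s_M$ be measurable subsets of $\mathcal I$. A random index $\delta\in\{1,\dots,M\}$ records the missing pattern: when $\delta=k$, the curve is seen on $s_k$ only. The joint law of $(\boldsymbol\chi,Y,\delta)$ is arbitrary. Given an orthonormal basis $\psi_1,\psi_2,\dots$ of $L^2(\mathcal I)$, put
\[
\X^{(k)}=\Big(\int_{s_k}\boldsymbol\chi(t)\psi_j(t)\,dt\Big)_{j\ge1},
\qquad U^{(k)}=(2Y-1)\,I\{\delta=k\},
\]
and let $\X^{(d,k)}$ consist of the first $d$ coordinates of $\X^{(k)}$.

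A classifier has the form $\Gamma=\sum_k I\{\delta=k\}\,g_k(\X^{(k)})$, with $\{0,1\}$-valued Borel functions $g_k$. Since $I\{\Gamma\ne Y\}=Y-(2Y-1)\Gamma$, its error is
\begin{equation}\label{risk}
L(\Gamma):=\PP\{\Gamma\ne Y\}=\E Y-\sum_{k=1}^M\E\big[U^{(k)}g_k(\X^{(k)})\big].
\end{equation}
The $k$-th expectation is largest when $g_k(\X^{(k)})=I\{\phi_k>0\}$, where $\phi_k=\E[U^{(k)}\mid\X^{(k)}]$. This choice is the optimal classifier $\Gamma^{\rm B}$ of MNS, and we write $L^*$ for its error.

\subsection{The finite-dimensional classifier and its consistency}\label{main}

The data $\D_n$ are the observable parts of the first $n$ terms of an iid sequence of copies of $(\boldsymbol\chi,Y,\delta)$. They are split, independently of their values, into a training sample $\D_m$ and a testing sequence $\D_\ell$, of nonrandom sizes $m=m(n)$ and $\ell=n-m$. The splits for different $n$ may be related in any way.

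Let $\HH_n$ be a finite set of positive bandwidths. For $\theta=(d,h_1,\dots,h_M)$ in $\Theta_n=\{1,\dots,d_n\}\times\HH_n^M$, define
\begin{equation}\label{vote}
S_{k,\theta}(x)=\sum_{i\in\D_m}U_i^{(k)}\,\K_k\Big(\frac{x-\X_i^{(d,k)}}{h_k}\Big),
\qquad
\Gamma_{m,\theta}=\sum_{k=1}^M I\{\delta=k\}\,I\big\{S_{k,\theta}(\X^{(d,k)})>0\big\}.
\end{equation}
Let $\widehat\theta\in\Theta_n$ minimize the number of errors of $\Gamma_{m,\theta}$ on $\D_\ell$, with any measurable tie-breaking, and put
\begin{equation}\label{final}
\widehat\Gamma_n=\Gamma_{m,\widehat\theta}.
\end{equation}
The error of a data-dependent classifier is computed on a new observation, with the data and the split held fixed. Thus $L(\widehat\Gamma_n)$ is the conditional error $\PP\{\widehat\Gamma_n\ne Y\mid\D_n\}$, where the split counts as part of the data. The hypotheses of MNS are the following.

\medskip\noindent
{\it Assumption (K).} In each dimension $d$, each kernel $\K=\K_k:\R^d\to[0,\infty)$ is Borel and regular. That is, for some $b,r>0$ one has $\K(u)\ge b$ when $|u|<r$, and the envelope $\K^*(u)=\sup_{|v-u|<r}\K(v)$ is integrable.

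\medskip\noindent
{\it Assumption (H).} As $n\to\infty$, one has $m,\ell,d_n\to\infty$, $\log d_n=o(\ell)$ and $\log|\HH_n|=o(\ell)$. For each $k$ there is a sequence $h_k(n)\in\HH_n$ with $h_k(n)\to0$ and $m\,h_k(n)^{d_n}\to\infty$.

\begin{thm}\label{T1}
Let Assumptions (K) and (H) hold, and let $(\boldsymbol\chi,Y,\delta)$ have any distribution.

\smallskip
{\bf (i)} For every $\epsilon>0$ there is a $c>0$ such that, for all large $n$,
\[
\PP\big\{L(\widehat\Gamma_n)-L^*>\epsilon\big\}\le e^{-cm}+e^{-c\ell}.
\]
In particular, $L(\widehat\Gamma_n)\to L^*$ in probability.

\smallskip
{\bf (ii)} The convergence $L(\widehat\Gamma_n)\to L^*$ is almost sure provided that
\begin{equation}\label{sum}
\sum_n e^{-c\min(m,\ell)}<\infty\quad\mbox{for every } c>0.
\end{equation}
\end{thm}

Condition (\ref{sum}) holds whenever $\min(m,\ell)/\log n\to\infty$. It therefore covers every fixed splitting ratio, such as the ratio 65:35 used by MNS.

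\begin{rem}{\rm
Read literally, Theorem 4 of MNS is false. Theorem \ref{T1} differs from it in two respects, both of which their proof uses tacitly.

First, their formula (12) takes the sums in (\ref{vote}) over all $n$ observations once $\widehat\theta$ has been chosen. We call this the refitted classifier $\Gamma_{n,\widehat\theta}$. Their Lemma 2 is valid for (\ref{final}), but not for the refitted classifier. Second, they do not assume (\ref{sum}), although their two applications of the Borel--Cantelli lemma need it.

In later work on a related problem, Mojirsheibani (2025; Sec.~3.1) also keeps the kernel sums on the training sample, and mentions a growth condition of this kind on $\ell$.}
\end{rem}

\subsection{Two examples}\label{ex}

Both examples have $M=1$, $s_1=\mathcal I$ and $\boldsymbol\chi=V\psi_1$, where $V$ is integer-valued. With $\nu=\min(m,\ell)\to\infty$, take for large $n$
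\[
\K_1(u)=I\{|u|\le1\},\qquad d_n=\big\lceil\sqrt{\log\nu}\,\big\rceil,\qquad \HH_n=\big\{m^{-1/(2d_n)},\,1\big\}.
\]
Assumptions (K) and (H) hold. All coefficients after the first vanish, so $d$ plays no role and there are just two candidates. At an integer $v$, the {\it narrow} rule takes a majority vote among the training observations with $V_i=v$, and the {\it wide} rule among those with $|V_i-v|\le1$.

\medskip\noindent
{\it Example (A): Refitting.} The pair $(V,Y)$ equals $(0,0)$, $(0,1)$, $(1,1)$, $(2,1)$, $(3,0)$ with probabilities $0.1$, $0.1$, $0.2$, $0.2$, $0.4$. Here $L^*=0.1$.

\medskip\noindent
{\it Example (B): A small subsample.} The pair $(V,Y)$ equals $(0,0)$, $(1,0)$, $(1,1)$ with probabilities $1-3q$, $q$, $2q$, where $0<q<1/4$. Here $L^*=q$.

\begin{thm}\label{T2}
The following hold however ties are broken in the choice of $\widehat\theta$.

\smallskip
{\bf (i)} If $m/n\to\lambda\in(0,1)$, then in Example (A) the refitted classifier satisfies
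\[
\liminf_{n\to\infty}\PP\big\{L(\Gamma_{n,\widehat\theta})\ge L^*+0.2\big\}>0.
\]

{\bf (ii)} Let $m,\ell\to\infty$ violate (\ref{sum}), and let the splits be drawn uniformly at random, independently for different $n$. Then in Example (B), for small enough $q$, one has $\limsup_n L(\widehat\Gamma_n)\ge L^*+q$ almost surely.
\end{thm}

\section{Proofs}\label{proofs}

We use one concentration bound, namely the inequality of Hoeffding (1963; Theorem 2) combined with a union bound. If $Z_1,\dots,Z_t$ are iid, and $\mathcal F$ is a finite family of measurable functions with $|f|\le\rho$ and $\E f(Z_1)\ge\gamma>0$, then
\begin{equation}\label{hoef}
\PP\Big\{\sum_{i=1}^t f(Z_i)\le0\ \mbox{ for some } f\in\mathcal F\Big\}\le|\mathcal F|\,e^{-t\gamma^2/(2\rho^2)}.
\end{equation}
Theorem \ref{T1} needs a single lemma. In it, $\mu^+(S\le0)$ stands for $\mu^+(\{x:S(x)\le0\})$, and so on.

\begin{lem}\label{lem}
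Let $(U,V),(U_1,V_1),\dots,(U_m,V_m)$ be iid, with a fixed law on $[-1,1]\times\R^d$. Let $\mu=\mu^+-\mu^-$ be the Jordan decomposition of the signed measure $\mu(B)=\E[U\,I\{V\in B\}]$. For a regular kernel $\K$, put
\[
S(x)=\sum_{i=1}^m U_i\,\K\big((x-V_i)/h\big).
\]
Suppose that $h\to0$ and $mh^d\to\infty$ as $n\to\infty$. Then for every $\epsilon>0$ there is a $c>0$ such that, for all large $n$,
\[
\PP\{\mu^+(S\le0)>3\epsilon\}\le e^{-cm}
\qquad\mbox{and}\qquad
\PP\{\mu^-(S\ge0)>3\epsilon\}\le e^{-cm}.
\]
\end{lem}

\noindent
PROOF OF LEMMA \ref{lem}\\
The second bound is the first one applied to $-U$. The measures $\mu^+$ and $\mu^-$ are mutually singular and have mass at most 1. By inner regularity there is a compact set $A$ with $\mu^-(A)=0$ and $\mu^+(A^c)\le\epsilon$. We may assume $\mu^+(A)>0$, since otherwise there is nothing to prove.

Partition $\R^d$ into cubes of side $ah$, where $a=r/(2\sqrt d)$, so that their diameter is less than $rh$. Let $Q_1,\dots,Q_N$ be the cubes for which $p_j:=\mu^+(A\cap Q_j)$ is positive. As $A$ is bounded, $N=O(h^{-d})=o(m)$.

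\smallskip
{\it Step 1: fixed marked points.} Fix any points $x_j\in A\cap Q_j$. For $W\subset\{1,\dots,N\}$, put
\[
p(W)=\sum_{j\in W}p_j,\qquad G_W(y)=\sum_{j\in W}\K\big((x_j-y)/h\big).
\]
Then $G_W\ge0$ everywhere, and $G_W\ge b$ on each $Q_j$ with $j\in W$. For an upper bound, note that the cubes $(Q_j-y)/h$ are disjoint and have volume $a^d$. Every $u$ in the $j$-th of them is at distance less than $r$ from $(x_j-y)/h$, so it satisfies $\K^*(u)\ge\K((x_j-y)/h)$ and $|u|\ge\dist(y,A)/h-r$. Hence
\[
G_W(y)\ \le\ R_h(y):=a^{-d}\int_{|u|\ge\dist(y,A)/h-r}\K^*(u)\,du\ \le\ \rho:=a^{-d}\int\K^*(u)\,du .
\]
Since $A$ is closed, $R_h(y)\to0$ for every $y\notin A$, and thus $\mu^-$-almost everywhere. By dominated convergence, $\int R_h\,d\mu^-\le b\epsilon/2$ for all $n\ge n_0$, where $n_0$ does not depend on the points $x_j$. For such $n$, every $W$ with $p(W)>\epsilon$ satisfies
\[
\E[U\,G_W(V)]=\int G_W\,d\mu^+-\int G_W\,d\mu^-\ \ge\ b\,p(W)-b\epsilon/2\ \ge\ b\epsilon/2 .
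\]
On the other hand, the random set $\widehat W=\{j:S(x_j)\le0\}$ satisfies
\[
\sum_{i=1}^m U_i\,G_{\widehat W}(V_i)=\sum_{j\in\widehat W}S(x_j)\le0 .
\]
Applying (\ref{hoef}) to the at most $2^N$ functions $U\,G_W(V)$ with $p(W)>\epsilon$ gives
\begin{equation}\label{count}
\PP\{p(\widehat W)>\epsilon\}\le 2^N e^{-mb^2\epsilon^2/(8\rho^2)} .
\end{equation}

{\it Step 2: random marked points.} Now draw each $x_j$, independently of the sample, from the restriction of $\mu^+/p_j$ to $A\cap Q_j$. By Fubini's theorem, (\ref{count}) still holds. Given the sample, $j$ belongs to $\widehat W$ with probability $\mu^+(A\cap Q_j\cap\{S\le0\})/p_j$. Since $p(\widehat W)\le1$, it follows that
\[
\mu^+(S\le0)\ \le\ \epsilon+\E\big[p(\widehat W)\mid\mbox{sample}\big]\ \le\ 2\epsilon+\PP\big\{p(\widehat W)>\epsilon\mid\mbox{sample}\big\}.
\]
Markov's inequality and (\ref{count}) now yield
\[
\PP\{\mu^+(S\le0)>3\epsilon\}\le\epsilon^{-1}2^N e^{-mb^2\epsilon^2/(8\rho^2)},
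\]
and the lemma follows because $N=o(m)$. \hfill$\Box$

\bigskip\noindent
PROOF OF THEOREM \ref{T1}\\
Fix $\epsilon>0$. For each $k$, the events $\{\X^{(d,k)}\in B\}$, with $d\ge1$ and $B\subset\R^d$ Borel, form an algebra that generates $\sigma(\X^{(k)})$. Every event in a generated $\sigma$-field can be approximated in probability by events of the algebra. So there are a $d$, which we may take common to all $k$, and Borel sets $B_k\subset\R^d$ such that $\{\phi_k>0\}$ and $\{\X^{(d,k)}\in B_k\}$ differ by an event of probability at most $\epsilon$. Writing $\mu_k(B)=\E[U^{(k)}I\{\X^{(d,k)}\in B\}]$, we get
\begin{equation}\label{approx}
\E\big[U^{(k)}I\{\phi_k>0\}\big]\le\mu_k(B_k)+\epsilon\le\mu_k^+(\R^d)+\epsilon .
\end{equation}

Let $\theta_0=(d,h_1(n),\dots,h_M(n))$ and $S_k=S_{k,\theta_0}$. For large $n$ we have $d\le d_n$ and $h_k(n)\le1$, so that $\theta_0\in\Theta_n$ and $m\,h_k(n)^d\ge m\,h_k(n)^{d_n}\to\infty$. By (\ref{risk}) and (\ref{approx}),
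\begin{align*}
L(\Gamma_{m,\theta_0})-L^*
&\le\sum_{k=1}^M\big[\epsilon+\mu_k^+(\R^d)-\mu_k(S_k>0)\big]\\
&=\sum_{k=1}^M\big[\epsilon+\mu_k^+(S_k\le0)+\mu_k^-(S_k>0)\big].
\end{align*}
Apply Lemma \ref{lem} to each pair $(U^{(k)},\X^{(d,k)})$. For some $c_1>0$ and all large $n$, the last sum is at most $7M\epsilon$ outside an event of probability at most $2Me^{-c_1m}$.

Next, condition on the split and on $\D_m$, and put
\[
f_\theta=I\{\Gamma_{m,\theta}\ne Y\}-I\{\Gamma_{m,\theta_0}\ne Y\}.
\]
By the choice of $\widehat\theta$, the sum of $f_{\widehat\theta}$ over $\D_\ell$ is nonpositive. Apply (\ref{hoef}) on $\D_\ell$, with $\rho=1$, to those $f_\theta$ whose mean $L(\Gamma_{m,\theta})-L(\Gamma_{m,\theta_0})$ exceeds $\epsilon$. This shows that $L(\widehat\Gamma_n)>L(\Gamma_{m,\theta_0})+\epsilon$ has probability at most $|\Theta_n|e^{-\ell\epsilon^2/2}$. Altogether, for large $n$,
\[
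\PP\big\{L(\widehat\Gamma_n)-L^*>(7M+1)\epsilon\big\}\le 2Me^{-c_1m}+d_n|\HH_n|^M e^{-\ell\epsilon^2/2}.
\]
Since $\log(d_n|\HH_n|^M)=o(\ell)$, $L(\widehat\Gamma_n)\ge L^*$, and $\epsilon$ is arbitrary, this proves (i). Part (ii) follows from (i) and the Borel--Cantelli lemma. \hfill$\Box$

\bigskip\noindent
PROOF OF THEOREM \ref{T2}\\
{\it Part (i).} The variables $(2Y-1)I\{V=0\}$ and $(2Y-1)I\{V\ge1\}$ are centered and uncorrelated. Let $\alpha,\beta$ be their respective sums over $\D_m$, and $\alpha',\beta'$ their sums over $\D_\ell$. By the central limit theorem, $(\alpha,\beta,\alpha',\beta')/\sqrt n$ converges in law to a vector of four independent nondegenerate normal variables. The event
\[
E=\{\alpha<0<\alpha',\ \ \beta+\beta'<0<\beta\}
\]
therefore has a positive limiting probability.

By the law of large numbers, with probability tending to one the predictions at $v=0,1,2,3$ are $(I\{\alpha>0\},1,1,0)$ for the narrow rule and $(1,1,I\{\beta>0\},0)$ for the wide rule. If $E$ also occurs, the two rules differ only at $v=0$, and the wide rule makes $\alpha'>0$ fewer errors on $\D_\ell$. It is thus selected. After refitting, its vote at $v=2$ is $\beta+\beta'<0$, so its error is at least $L^*+0.2$.

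\smallskip\noindent
{\it Part (ii).} Choose $c>0$ with $\sum_n e^{-c\nu}=\infty$, and take $q$ so small that $1-4q\ge e^{-c}$. Consider only those $n$ for which $\nu\le\sqrt n$; the series still diverges over them. Let $E_n$ be the event that the smaller of the two subsamples consists of one copy of $(1,0)$ and $\nu-1$ copies of $(0,0)$.

Condition on the whole data sequence, whose empirical frequencies almost surely converge to the true ones. The events $E_n$ are then independent. Drawing the smaller subsample one element at a time shows that, for large $n$, the event $E_n$ has conditional probability at least
\[
(q/2)(1-4q)^{\nu-1}\ge(q/2)e^{-c\nu}.
\]
By the second Borel--Cantelli lemma, infinitely many $E_n$ occur almost surely.

Suppose that $E_n$ occurs and $n$ is large. If $\D_m$ is the smaller subsample, both candidates always predict 0. If $\D_\ell$ is the smaller one, the proportion of labels 1 in $\D_m$ is close to $2q<1/2$. The wide rule then predicts 0 at $v=0$ and $v=1$, and makes no error on $\D_\ell$. Hence the selected rule makes none either, and in particular it classifies the testing observation $(1,0)$ correctly. In both cases $\widehat\Gamma_n$ predicts 0 at $v=1$, so $L(\widehat\Gamma_n)\ge2q=L^*+q$. \hfill$\Box$

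\bigskip\noindent
{\bf References}
\begin{description}
\item[\rm Biau, G.,] Bunea, F., Wegkamp, M.H., 2005. Functional classification in Hilbert spaces. IEEE Trans. Inform. Theory 51, 2163--2172.
\item[\rm Devroye, L.,] Gy\"orfi, L., Lugosi, G., 1996. A Probabilistic Theory of Pattern Recognition. Springer, New York.
\item[\rm Devroye, L.,] Krzy\.zak, A., 1989. An equivalence theorem for $L_1$ convergence of the kernel regression estimate. J. Statist. Plann. Inference 23, 71--82.
\item[\rm Gy\"orfi, L.,] Kohler, M., Krzy\.zak, A., Walk, H., 2002. A Distribution-Free Theory of Nonparametric Regression. Springer, New York.
\item[\rm Hoeffding, W.,] 1963. Probability inequalities for sums of bounded random variables. J. Amer. Statist. Assoc. 58, 13--30.
\item[\rm Lugosi, G.,] Nobel, A., 1996. Consistency of data-driven histogram methods for density estimation and classification. Ann. Statist. 24, 687--706.
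\item[\rm Mojirsheibani, M.,] 2025. Nonparametric functional data classification and bandwidth selection in the presence of MNAR class variables. arXiv:2509.08978.
\item[\rm Mojirsheibani, M.,] Nguyen, M.-N., Shaw, C., 2018. Statistical classification for partially observed functional data via filtering. arXiv:1810.07240.
\item[\rm Rossi, F.,] Villa, N., 2006. Support vector machine for functional data classification. Neurocomputing 69, 730--742.
\end{description}

\end{document}
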